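\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\EM}{\mathrm{EM}}
\newcommand{\Heun}{\mathrm{Heun}}
\newcommand{\Xs}{X^{\bullet}}
\newcommand{\flow}{\mathsf{X}}
\newcommand{\calA}{\mathcal{A}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}

\title{The Heun Loss for Learning PDEs with Backward SDEs\\ Is First-Order Accurate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural solvers for high-dimensional partial differential equations (PDEs) are often trained on self-consistency losses derived from backward stochastic differential equations (BSDEs). Park and Tu proved that the one-step stochastic Heun loss with step-size $\tau$ equals the mean squared PDE residual along the forward diffusion, up to a remainder $O(\tau^{1/2})$. We prove that, under exactly their hypotheses, the remainder is $O(\tau)$. This order is optimal: at an exact solution the loss is, to leading order, $\tau$ times an explicit third-derivative penalty, and minimizers can be displaced by order $\tau$. The main step is to show that the Heun scheme has weak order one for $C^{1,1}$ coefficients with no ellipticity, although the It\^o drift is then only Lipschitz. An entropy estimate replaces the missing derivatives. For the Euler-Maruyama loss, we show that the remainder $O(\tau^{1/2})$ is optimal for Lipschitz data and improves to $O(\tau\sqrt{\log(e/\tau)})$ under the Heun hypotheses.
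\end{abstract}

\section{Introduction}

Grid-based solvers are impractical for parabolic PDEs in high dimension, and two families of neural methods are widely used in their place. Physics-informed neural networks (PINNs)~\cite{pinns} penalize the PDE residual at sampled points. BSDE methods~\cite{hje,raissi,nr} simulate a diffusion and penalize violations of the backward equation that the solution satisfies along its paths. A BSDE loss has to be discretized, so one needs to know which objective it approximates, and how closely.

Park and Tu~\cite{pt} identified the objective for one-step losses. The Euler-Maruyama (EM) loss converges to the mean squared residual plus a Hessian penalty, while their Stratonovich-based Heun loss converges to the mean squared residual alone. Both theorems have a remainder $O(\tau^{1/2})$ in the step-size $\tau$.

Standard tools do not improve this remainder. The proof in~\cite{pt} compares discrete and continuous paths, and such comparisons are in general limited to order $1/2$~\cite{cc}. Classical weak error analysis reaches order one, but uses four derivatives of the It\^o coefficients and of the test function~\cite{kp}. Under the hypotheses of~\cite{pt}, the It\^o drift of the Stratonovich equation is only Lipschitz, the squared residual is only $C^{1,1}$, and no ellipticity constant is available.

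In this work we show that the Heun remainder is nevertheless $O(\tau)$ (Theorem~\ref{thm:heun}). The loss, the hypotheses and the quantities on which the constant depends are those of~\cite[Theorem 4.4]{pt}. We then show that order one is optimal, both for the value of the loss and for its minimizers (Section~\ref{sec:sharp}). We also treat the EM loss, for which a better exponent is possible only with more smoothness than~\cite[Theorem 4.2]{pt} assumes.

\section{Related Work}

One-step self-consistency losses were introduced by Raissi~\cite{raissi} and related to PINNs by N\"usken and Richter~\cite{nr}. The closest work to ours is~\cite{pt}, to which the Heun loss and both limiting objectives below are due. Seo, Lee and Lee~\cite{sll} remove the Hessian penalty by multiplying independent EM residuals, and their consistency theorem again has remainder $O(\tau^{1/2})$. For the antithetic loss of Xu and Zhang~\cite{xz} they obtain an $O(\tau)$ remainder at a fixed state, but a reduced Hessian penalty persists there. Zhao and Long~\cite{zl} study a quadratically corrected loss for fully nonlinear equations. They assume exact samples of a uniformly elliptic diffusion, and bound the difference of the square roots of the discrete and continuous losses by $O(\tau^{1/2})$. To our knowledge, no first-order bound for the full Heun loss was known.

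Weak order one for smooth data is classical~\cite{kp,tt}, and rates for rough coefficients are known for non-degenerate diffusions~\cite{km}. Our proof draws on several other ideas. Giles and Szpruch~\cite{gs} exploit the symmetry of the L\'evy area given the Brownian increment. The relation between the entropy and the Jacobian of a stochastic flow appears in Baxendale~\cite{bax}. That regularity along vector fields passes to their brackets is H\"ormander's principle~\cite{hor}. Bedrossian, Blumenthal and Punshon-Smith~\cite{bbp} combine the last two ideas to study Lyapunov exponents under a bracket-spanning condition, which we do not need. Finally, our change of variables is in the spirit of postprocessed integrators~\cite{vil}.

\section{Background and Problem Setup}

We work in the setting of~\cite{pt}. On $\R^d\times[0,T]$, consider a terminal value problem for
\[
R[u]:=\partial_tu+\tfrac12\tr(H\nabla^2u)+f\cdot\nabla u-h[u]=0,\qquad H=gg^\T,
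\]
where $h[u]=h_0(x,t,u,\nabla u)$ and $g(x,t)\in\R^{d\times d}$ has columns $g^1,\dots,g^d$. For a candidate solution $u_\theta$, write $h_\theta=h[u_\theta]$, $R_\theta=R[u_\theta]$ and $h^\bullet_\theta=h_\theta-\frac12\tr(H\nabla^2u_\theta)$. The symbols $\nabla$ and $D$ denote spatial derivatives.

\paragraph{Forward SDEs.}
Let $B$ be a standard Brownian motion in $\R^d$, and let $x_0$ be independent of $B$ with arbitrary law. The It\^o and Stratonovich forward processes start at $x_0$ and solve
\[
\rmd X_t=f(X_t,t)\rmd t+g(X_t,t)\rmd B_t,\qquad
\rmd \Xs_t=f(\Xs_t,t)\rmd t+g(\Xs_t,t)\circ\rmd B_t .
\]
The second is the It\^o equation with drift $f+b$, where $b:=\frac12\sum_k(Dg^k)g^k$.

\paragraph{Discretization.}
Let $\tau=T/N$, $t_n=n\tau$ and $w_n=(B_{t_{n+1}}-B_{t_n})/\sqrt\tau$. Set $a(x,t,w)=\tau f(x,t)+\sqrt\tau g(x,t)w$. The EM and Heun steps from $(x,t)$ are, respectively,
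\[
\bar x=x+a(x,t,w),\qquad \hat x=x+\tfrac12\big(a(x,t,w)+a(\bar x,t+\tau,w)\big).
\]
Iterating from $x_0$ with the noises $w_n$ gives the EM chain $\hat X_n$ and the Heun chain $\hat X^\bullet_n$.

\paragraph{One-step losses.}
A function without arguments is evaluated at $(x,t)$, and a barred function at $(\bar x,t+\tau)$. The one-step defects are
\begin{align*}
\Delta_\EM&=\bar u_\theta-u_\theta-\tau h_\theta-\sqrt\tau\,\nabla u_\theta^\T gw,\\
\Delta_\Heun&=u_\theta(\hat x,t+\tau)-u_\theta-\tfrac\tau2(h_\theta^\bullet+\bar h_\theta^\bullet)-\tfrac{\sqrt\tau}2\big(\nabla u_\theta^\T g+\nabla\bar u_\theta^\T\bar g\big)w .
\end{align*}
The point-wise losses $\ell_{\EM,\tau}(\theta,x,t)$ and $\ell_{\Heun,\tau}(\theta,x,t)$ are their second moments over $w\sim\mathsf N(0,I_d)$. The full losses are
\[
L_{\EM,\tau}(\theta)=\frac1{N\tau^2}\sum_{n<N}\E\,\ell_{\EM,\tau}(\theta,\hat X_n,t_n),\qquad
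L_{\Heun,\tau}(\theta)=\frac1{N\tau^2}\sum_{n<N}\E\,\ell_{\Heun,\tau}(\theta,\hat X^\bullet_n,t_n).
\]
Their limits, found in~\cite{pt}, are
\[
L_{\EM,0}(\theta)=\frac1T\int_0^T\E\Big[\Big(R_\theta^2+\tfrac12\tr[(H\nabla^2u_\theta)^2]\Big)(X_t,t)\Big]\rmd t,\qquad
L_{\Heun,0}(\theta)=\frac1T\int_0^T\E\big[R_\theta^2(\Xs_t,t)\big]\rmd t .
\]

\section{First-Order Analysis of One-Step Losses}

\paragraph{Regularity and notation.}
A function is in $C^{k,1}$ if it is bounded and its derivatives of orders $0,\dots,k$, jointly in all variables, exist and are Lipschitz. Its norm is the largest of its supremum and these Lipschitz constants. The hypotheses of~\cite[Theorem 4.4]{pt} are
\begin{equation}\label{eq:hyp}
f,g,h_\theta\in C^{1,1},\qquad u_\theta\in C^{3,1},\qquad \tau\le1 .
\end{equation}
Constants $C$, and those in $O(\cdot)$, depend only on $d$, $T$ and the norms of the functions in~\eqref{eq:hyp}. In particular, they do not depend on the law of $x_0$, and $H$ may be singular.

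\subsection{The Euler-Maruyama Loss}

We begin with the point-wise loss, where a parity argument suffices.

\begin{lem}\label{lem:em}
Under~\eqref{eq:hyp}, $\ \tau^{-2}\ell_{\EM,\tau}(\theta,x,t)=R_\theta^2+\frac12\tr[(H\nabla^2u_\theta)^2]+O(\tau)$.
\end{lem}

Combining this with a weak error bound gives the following for the full loss.

\begin{thm}\label{thm:em}
Under~\eqref{eq:hyp}, $\ L_{\EM,\tau}(\theta)=L_{\EM,0}(\theta)+O\big(\tau\sqrt{\log(e/\tau)}\big)$.
\end{thm}

The EM theorem of~\cite{pt} assumes one derivative fewer than~\eqref{eq:hyp}. On that larger class its remainder is already optimal.

\begin{prop}\label{prop:emlower}
Let $d=2$, $T=1$ and $x_0=0$. There is $c>0$ with the following property. For each small $\tau$ there are $f,g,h_\theta\in C^{0,1}$ and $u_\theta\in C^{2,1}$, with norms bounded independently of $\tau$ and $H$ positive definite, such that $L_{\EM,\tau}(\theta)-L_{\EM,0}(\theta)\ge c\tau^{1/2}$.
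\end{prop}

These three results are proved in Appendix~\ref{app:em}.

\subsection{The Heun Loss}

For the Heun defect, the term that follows the residual is an explicit odd polynomial in the noise. Let $S_{ijk}=\nabla^3u_\theta[g^i,g^j,g^k]$ and $S[w]=\sum_{i,j,k}S_{ijk}w^iw^jw^k$.

\begin{lem}\label{lem:heun}
Under~\eqref{eq:hyp}, with the remainder measured in $L^p$ for any fixed $p<\infty$,
\begin{equation}\label{eq:defect}
\tau^{-1}\Delta_\Heun=R_\theta+\sqrt\tau\Big(\tfrac12\nabla R_\theta^\T gw-\tfrac1{12}S[w]\Big)+O(\tau).
\end{equation}
Consequently $\tau^{-2}\ell_{\Heun,\tau}(\theta,x,t)=R_\theta^2+O(\tau)$.
\end{lem}

Our main result is that averaging along the Heun chain preserves this order.

\begin{thm}\label{thm:heun}
Let $f,g,h_\theta\in C^{1,1}$, $u_\theta\in C^{3,1}$ and $\tau\le1$. Then
\[
\bigg|L_{\Heun,\tau}(\theta)-\frac1T\int_0^T\E\big[(R[u_\theta](\Xs_t,t))^2\big]\rmd t\bigg|\le C\tau,
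\]
where $C$ depends only on $d$, $T$ and the norms of $f$, $g$, $h_\theta$ and $u_\theta$.
\end{thm}

Both results are proved in Appendix~\ref{app:heun}. The substance lies in the weak error bound of Appendix~\ref{app:weak}, which has three parts.

First, since $b$ is only Lipschitz, the mean error of a Heun step is only $O(\tau^{3/2})$. A change of variables of size $\tau$ reduces it to $O(\tau^2)$.

Second, we need regularity of the value functions of the scheme. The information that the state carries about the latest noise increment is controlled by the growth of its entropy, and this telescopes. Applied to two copies of the chain, this shows that the value functions have H\"older gradients, uniformly in $\tau$.

Third, a H\"older gradient is slightly too weak to control the omitted L\'evy areas by Taylor expansion. However, these areas move the state only along the brackets of the $g^k$. A second entropy estimate shows that the law of $\Xs_t$ has enough regularity in those directions.

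\section{The Remaining Bias of the Heun Loss}\label{sec:sharp}

We now show that Theorem~\ref{thm:heun} is optimal and describe its consequences for minimizers. The proofs are in Appendix~\ref{app:sharp}.

\paragraph{The loss at an exact solution.}
Heun integration replaces the order-zero Hessian penalty of EM by an order-$\tau$ penalty on third derivatives.

\begin{thm}\label{thm:floor}
Assume~\eqref{eq:hyp} and $R_\theta\equiv0$. Then
\[
L_{\Heun,\tau}(\theta)=\frac\tau T\int_0^T\E\bigg[\bigg(\frac1{24}\sum_{i,j,k}S_{ijk}^2+\frac1{16}\sum_i\Big(\sum_jS_{ijj}\Big)^2\bigg)(\Xs_t,t)\bigg]\rmd t+O(\tau^{3/2}).
\]
\end{thm}

The coefficient is positive for the heat equation with
\begin{equation}\label{eq:heat}
d=T=1,\qquad f=h_0=0,\qquad g=1,\qquad x_0=0,\qquad u_\star(x,t)=e^{(t-1)/2}\sin x .
\end{equation}
So $C\tau$ in Theorem~\ref{thm:heun} cannot be replaced by $o(\tau)$, even for analytic, uniformly elliptic data.

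\paragraph{Minimizers.}
The next result does not require the model class to contain a solution.

\begin{cor}\label{cor:min}
Assume~\eqref{eq:hyp} with norms bounded uniformly over $\theta\in\Theta$, and let $\hat\theta_\tau$ minimize $L_{\Heun,\tau}$ over $\Theta$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item We have $L_{\Heun,0}(\hat\theta_\tau)\le\inf_\Theta L_{\Heun,0}+C\tau$.
\item Suppose $\theta\mapsto(u_\theta,h_\theta)$ is $\Lambda$-Lipschitz into $C^{3,1}\times C^{1,1}$. Suppose also that, for some $\theta_\star\in\Theta$ and $\gamma>0$, $L_{\Heun,0}(\theta)-L_{\Heun,0}(\theta_\star)\ge\gamma|\theta-\theta_\star|^2$ on $\Theta$. Then $|\hat\theta_\tau-\theta_\star|\le C\Lambda\tau/\gamma$.
\item The order in (b) is attained. For~\eqref{eq:heat} and $u_\theta=(1+\theta(1-t))u_\star$ with $\theta\in[-1,1]$, we have $\theta_\star=0$ and $\hat\theta_\tau=c\tau+O(\tau^{3/2})$ for some $c>0$.
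\end{enumerate}
\end{cor}

The family in (c) is the one used in~\cite[Proposition 3.1]{zl} to exhibit the effect of the Hessian penalty.

\section{Conclusion and Future Work}

Under the hypotheses of Park and Tu, the one-step Heun loss approximates the mean squared residual to order $\tau$, and in general to no higher order. It remains to determine how the constant depends on the dimension, and whether the entropy method extends to forward equations that depend on $u_\theta$.

\appendix

\section{Limitations}

\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item \emph{Scope.} As in the theorems of~\cite{pt}, the data are bounded, the forward equation is decoupled, and the dependence on $d$ is not tracked.
\item \emph{Population losses.} We do not analyze sampling or optimization error, and we report no experiments.
\item \emph{The EM logarithm.} We do not know whether the logarithm in Theorem~\ref{thm:em} is necessary.
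\end{enumerate}

\section{Proofs of Main Results}

For a random quantity, $\xi=O(\epsilon)$ means $\|\xi\|_{L^p}\le C_p\epsilon$ for every $p<\infty$. Such bounds multiply, by H\"older's inequality. They are uniform in the starting point $x$ of a step, so they remain valid when $x$ is random and independent of the noise of that step.

\subsection{Auxiliary results}

The following theorem is proved in Appendix~\ref{app:weak}.

\begin{thm}\label{thm:weak}
Let $f,g\in C^{1,1}$, $\|\varphi\|_{C^{1,1}(\R^d)}\le1$ and $\tau\le1$. For every $m\le N$,
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $|\E\varphi(\hat X_m)-\E\varphi(X_{t_m})|\le C\tau\sqrt{\log(e/\tau)}$;
\item $|\E\varphi(\hat X^\bullet_m)-\E\varphi(\Xs_{t_m})|\le C\tau$.
\end{enumerate}
\end{thm}

We also need a bound on Riemann sums. The increment of $X$ over $[s,t]$ is $O(\sqrt{t-s})$ and has conditional mean $O(t-s)$. By Taylor's formula, $t\mapsto\E\varphi(X_t,t)$ is therefore Lipschitz when $\varphi\in C^{1,1}(\R^d\times[0,T])$. Hence
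\begin{equation}\label{eq:riemann}
\bigg|\frac1N\sum_{n<N}\E\varphi(X_{t_n},t_n)-\frac1T\int_0^T\E\varphi(X_t,t)\,\rmd t\bigg|\le C\|\varphi\|_{C^{1,1}}\tau .
\end{equation}
The same holds for $\Xs$.

\subsection{Proofs of Lemma~\ref{lem:em}, Theorem~\ref{thm:em} and Proposition~\ref{prop:emlower}}\label{app:em}

\begin{proof}[Proof of Lemma~\ref{lem:em} and Theorem~\ref{thm:em}]
Drop the subscript $\theta$ and put $Q=g^\T\nabla^2u\,g$. Third-order Taylor expansion gives
\[
\tau^{-1}\Delta_\EM=R+\tfrac12(w^\T Qw-\tr Q)+\sqrt\tau\Big((\partial_t\nabla u+\nabla^2u\,f)^\T gw+\tfrac16S[w]\Big)+O(\tau).
\]
The leading part is even in $w$ and the coefficient of $\sqrt\tau$ is odd, so they are orthogonal. Since $w^\T Qw$ has mean $\tr Q$ and variance $2\tr Q^2=2\tr[(H\nabla^2u)^2]$, the lemma follows. The function $R^2+\frac12\tr Q^2$ is $C^{1,1}$, so Theorem~\ref{thm:weak}(a) and~\eqref{eq:riemann} give the theorem.
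\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:emlower}]
Let $\zeta(x)=x_2-\sin x_1$, and take
\[
f=\begin{pmatrix}0\\-\frac12\sin x_1\end{pmatrix},\qquad g=\begin{pmatrix}1&0\\ \cos x_1&\tau\end{pmatrix},\qquad u_\theta=0,\qquad h_\theta=\sqrt{1+\min(|\zeta|,1)} .
\]
By It\^o's formula, $\zeta(X_t)$ is $\tau$ times a Brownian motion, so $L_{\EM,0}\le1+\tau$. On the other hand, $L_{\EM,\tau}=1+N^{-1}\sum_n\E\min(|\zeta(\hat X_n)|,1)$.

Write $w_n=(\xi_n,\xi_n')$, and let $\vartheta_n$ be the first coordinate of $B_{t_n}$. Then
\[
\zeta(\hat X_{n+1})-\zeta(\hat X_n)=\tfrac\tau2(\xi_n^2-1)\sin\vartheta_n+\tau^{3/2}\big(\xi_n'+\tfrac16\xi_n^3\cos\vartheta_n\big)+O(\tau^2).
\]
The first two terms are martingale differences. By Burkholder's inequality, $\zeta(\hat X_n)=M_n+O(\tau)$, where $M_n=O(\sqrt\tau)$ is the sum of the first terms. For small $\tau$ and $n\ge N/2$ we have $\E M_n^2=\frac{\tau^2}2\sum_{i<n}\E\sin^2\vartheta_i\ge c\tau$. The Paley-Zygmund inequality gives $\mathbb P(|\zeta(\hat X_n)|\ge c'\sqrt\tau)\ge c'$ for these $n$, which proves the claim.
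\end{proof}

\subsection{Proofs of Lemma~\ref{lem:heun} and Theorem~\ref{thm:heun}}\label{app:heun}

\begin{proof}[Proof of Lemma~\ref{lem:heun}]
Drop the subscript $\theta$, and write $a=a(x,t,w)$ and $\bar a=a(\bar x,t+\tau,w)$. Substituting $h^\bullet=\partial_tu+f\cdot\nabla u-R$ gives
\[
\Delta_\Heun=\tfrac\tau2(R+\bar R)+u(\hat x,t+\tau)-u-\tfrac\tau2(\partial_tu+\partial_t\bar u)-\tfrac12(\nabla u\cdot a+\nabla\bar u\cdot\bar a).
\]
Since $\hat x-\bar x=\frac12(\bar a-a)=O(\tau)$, we have $u(\hat x,t+\tau)=\bar u+\frac12\nabla\bar u\cdot(\bar a-a)+O(\tau^2)$. Thus $\bar a$ cancels. With $U(s)=u(x+sa,t+s\tau)$, what remains is
\[
\Delta_\Heun=\tfrac\tau2(R+\bar R)+\Big[U(1)-U(0)-\tfrac12\big(U'(0)+U'(1)\big)\Big]+O(\tau^2).
\]
The bracket equals $-\frac12\int_0^1s(1-s)U'''(s)\,\rmd s$, and $U'''(s)=\tau^{3/2}S[w]+O(\tau^2)$ because $u\in C^{3,1}$. Also $R\in C^{1,1}$, so $\bar R=R+\sqrt\tau\nabla R^\T gw+O(\tau)$. This proves~\eqref{eq:defect}. After squaring, the term of order $\sqrt\tau$ is odd in $w$ and has mean zero.
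\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:heun}]
Lemma~\ref{lem:heun} gives $L_{\Heun,\tau}(\theta)=N^{-1}\sum_{n<N}\E R_\theta^2(\hat X^\bullet_n,t_n)+O(\tau)$. Since $R_\theta^2\in C^{1,1}$, Theorem~\ref{thm:weak}(b) lets us replace $\hat X^\bullet_n$ by $\Xs_{t_n}$ at cost $O(\tau)$. Now apply~\eqref{eq:riemann}.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:floor} and Corollary~\ref{cor:min}}\label{app:sharp}

\begin{proof}[Proof of Theorem~\ref{thm:floor}]
By~\eqref{eq:defect}, $\tau^{-2}\ell_{\Heun,\tau}=\frac\tau{144}\E_wS[w]^2+O(\tau^{3/2})$. Wick's formula gives
\[
\E_wS[w]^2=6\sum_{i,j,k}S_{ijk}^2+9\sum_i\Big(\sum_jS_{ijj}\Big)^2,
\]
a bounded Lipschitz function of $(x,t)$. Mollifying it in $x$ at scale $\sqrt\tau$ changes it by $O(\sqrt\tau)$ and gives a spatial $C^{1,1}$ norm $O(\tau^{-1/2})$. By Theorem~\ref{thm:weak}(b), its expectations at $\hat X^\bullet_n$ and $\Xs_{t_n}$ therefore differ by $O(\sqrt\tau)$. The Riemann sum error of a Lipschitz function along $\Xs$ is also $O(\sqrt\tau)$.
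\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:min}]
Part (a) follows from Theorem~\ref{thm:heun}, whose constant is uniform over $\Theta$.

For (b), note that $\Delta_\Heun$ and $R_\theta$ are linear in the pair $(u_\theta,h_\theta)$, and that Theorem~\ref{thm:heun} applies to every pair in $C^{3,1}\times C^{1,1}$. So $\mathcal E=L_{\Heun,\tau}-L_{\Heun,0}$ is a quadratic form on this space, bounded by $C\tau$ on the unit ball. By polarization it is $C\tau$-Lipschitz on bounded sets. Hence
\[
\gamma|\hat\theta_\tau-\theta_\star|^2\le L_{\Heun,0}(\hat\theta_\tau)-L_{\Heun,0}(\theta_\star)\le\mathcal E(\theta_\star)-\mathcal E(\hat\theta_\tau)\le C\Lambda\tau|\hat\theta_\tau-\theta_\star| .
\]

For (c), $R_\theta=-\theta u_\star$, so $L_{\Heun,0}(\theta)=\gamma\theta^2$ with $\gamma=\int_0^1\E u_\star^2(B_t,t)\rmd t>0$. Let $\Delta_\star$ and $\Delta_1$ be the Heun defects of $u_\star$ and $(1-t)u_\star$, and let primes denote $\partial_x$. By~\eqref{eq:defect},
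\[
\tau^{-1}\Delta_\star=\tfrac{\sqrt\tau}{12}u_\star'w^3+O(\tau),\qquad
\tau^{-1}\Delta_1=-u_\star+\sqrt\tau\,u_\star'\big(-\tfrac12w+\tfrac{1-t}{12}w^3\big)+O(\tau).
\]
The heat equation and Gaussian integration by parts give $\E_w\bar u_\star=u_\star$, $\E_w\bar u_\star''=u_\star''$ and $\E_w[\bar u_\star'w]=\sqrt\tau u_\star''$. Hence $\E_w\Delta_\star=0$ exactly, and
\[
\tau^{-2}\E_w[\Delta_\star\Delta_1]=-\tfrac\tau{48}(1+5t)(u_\star')^2+O(\tau^{3/2}).
\]
Set $\eta=\frac1{48}\int_0^1(1+5t)\E[u_\star'(B_t,t)^2]\rmd t>0$. Then
\[
L_{\Heun,\tau}(\theta)=L_{\Heun,\tau}(0)-2\big(\eta\tau+O(\tau^{3/2})\big)\theta+(\gamma+O(\tau))\theta^2,
\]
with coefficients independent of $\theta$. The claim follows with $c=\eta/\gamma$.
\end{proof}

\section{Weak Convergence of Euler-Maruyama and Heun Integration}\label{app:weak}

This appendix proves Theorem~\ref{thm:weak}. By conditioning, we take $x_0$ deterministic. Since $|\varphi|\le1$, we may assume that $\tau$ is smaller than a constant of our choice. Let $\Phi_n(x,w)$ be the step of the scheme under consideration from $(x,t_n)$. Let $\flow_{s,t}(x)$ be the solution of the matching SDE started from $x$ at time $s$. Its It\^o drift is $\tilde f=f$ for EM and $\tilde f=f+b$ for Heun. Below, $\xi$ and $\xi'$ are independent standard Gaussian vectors, independent of $B$.

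\subsection{Auxiliary results}

\paragraph{Stability.}
Differentiating either scheme and using $f,g\in C^{1,1}$ gives
\begin{equation}\label{eq:jac}
\Big|D\Phi_n(x,w)-I-\sqrt\tau\sum_kDg^k(x,t_n)w^k\Big|\le C\tau(1+|w|^2),\qquad |D^2\Phi_n(x,w)|\le C(1+|w|)^3 .
\end{equation}
Thus $\Phi_n(x,w_n)-\Phi_n(y,w_n)=(I+M)(x-y)$ with $M=O(\sqrt\tau)$ and $\E M=O(\tau)$. For even $p$, expanding the power yields
\begin{equation}\label{eq:stab}
\E|\Phi_n(x,w_n)-\Phi_n(y,w_n)|^p\le(1+C_p\tau)|x-y|^p .
\end{equation}

\paragraph{Mollification.}
Convolve $f$, $g$ and $\varphi$ in $x$ with a smooth, even, compactly supported probability kernel at scale $\tau$. Their $C^{1,1}$ norms do not increase, their values change by $O(\tau^2)$, and $Dg$ changes by $O(\tau)$. The It\^o coefficients are Lipschitz and change by $O(\tau)$, so the SDE solution changes by $O(\tau)$. Each map $\Phi_n$ changes by $O(\tau^2)$, so by~\eqref{eq:stab} the chain changes by $O(\tau)$. We may therefore assume that all spatial derivatives of $f$, $g$ and $\varphi$ are bounded, and that
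\begin{equation}\label{eq:third}
|D^3g|\le C/\tau .
\end{equation}
No other quantitative bound beyond $C^{1,1}$ is used. For such coefficients, $\flow_{s,t}$ is almost surely a smooth diffeomorphism of $\R^d$~\cite[Theorem 4.6.5]{kunita}. It is determined by $\omega_{s,t}:=(B_r-B_s)_{s\le r\le t}$.

\paragraph{One-step expansions.}
Set $c_{jk}=(Dg^k)g^j$ and $\beta_{jk}=c_{jk}-c_{kj}$. These fields, and $b=\frac12\sum_kc_{kk}$, are bounded and Lipschitz in $(x,t)$. On an interval $[s,s+\delta]$ with $\delta\le1$, let $w=(B_{s+\delta}-B_s)/\sqrt\delta$ and define the L\'evy areas
\[
A_{jk}=\frac12\int_s^{s+\delta}(B^j_r-B^j_s)\,\rmd B^k_r-\frac12\int_s^{s+\delta}(B^k_r-B^k_s)\,\rmd B^j_r,\qquad j<k .
\]
They are $O(\delta)$ and mutually orthogonal, with $\E A_{jk}^2=\delta^2/4$. Reversing the order of the increments preserves $w$ and the law of the path, and changes the sign of $A$. Hence $\E[A\mid w]=0$.

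For $r\in[s,s+\delta]$ we have
\begin{equation}\label{eq:crude}
\flow_{s,r}(x)=x+g(x,s)(B_r-B_s)+O(\delta),\qquad \E f(\flow_{s,r}(x),r)=f(x,s)+O(\delta).
\end{equation}
Consequently $g^k(\flow_{s,r}(x),r)=g^k+\sum_jc_{jk}(B^j_r-B^j_s)+O(\delta)$ and $\tilde f(\flow_{s,r}(x),r)=\tilde f+O(\sqrt\delta)$, with coefficients evaluated at $(x,s)$. Integrating and using the Burkholder-Davis-Gundy inequality,
\begin{equation}\label{eq:taylor}
\flow_{s,s+\delta}(x)=x+\delta\tilde f+\sqrt\delta\,gw+\frac\delta2\sum_{j,k}c_{jk}(w^jw^k-1_{j=k})+\sum_{j<k}\beta_{jk}A_{jk}+O(\delta^{3/2}).
\end{equation}
On $[t_n,t_{n+1}]$ we write $\flow_n$ for the flow, $\omega_n$ for the noise and $\calA_n(x)=\sum_{j<k}\beta_{jk}(x,t_n)A_{jk}$. For the Heun step, expanding $g(\bar x,t_{n+1})$ gives
\begin{equation}\label{eq:heunexp}
\Phi_n(x,w_n)=\bar x+\frac\tau2\sum_{j,k}c_{jk}(x,t_n)w_n^jw_n^k+O(\tau^{3/2})=\flow_n(x)-\calA_n(x)+O(\tau^{3/2}).
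\end{equation}

\paragraph{Decoupling the state from the latest noise.}
For random elements $V$ and $\omega$, let $p$ and $q$ be densities of their joint law and of the product of their marginals, with respect to a common measure. Put $\kappa(V,\omega)=\|\sqrt p-\sqrt q\|_{L^2}$. The squared Hellinger distance is at most the relative entropy, so $\kappa(V,\omega)^2\le I(V;\omega)$, the mutual information. Let $\omega'$ be a copy of $\omega$ independent of $V$. Factoring $p-q$ and applying Cauchy-Schwarz gives
\begin{equation}\label{eq:decouple}
|\E F(V,\omega)-\E F(V,\omega')|\le\kappa(V,\omega)\big(\|F(V,\omega)\|_{L^2}+\|F(V,\omega')\|_{L^2}\big).
\end{equation}

Let $\Ent$ denote differential entropy, and recall that a bound on the covariance bounds $\Ent$ from above. Suppose $V$ has finite entropy and is independent of $\omega$. Let $V'=\Psi(V,\omega)$ have finite covariance, where $\Psi(\cdot,\omega)$ is a diffeomorphism and $\log|\det D\Psi(V,\omega)|$ is integrable. Changing variables gives $\Ent(V'\mid\omega)=\Ent(V)+\E\log|\det D\Psi(V,\omega)|$. Therefore $\Ent(V')$ is finite and
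\begin{equation}\label{eq:entropy}
\kappa(V',\omega)^2\le I(V';\omega)=\Ent(V')-\Ent(V)-\E\log|\det D\Psi(V,\omega)| .
\end{equation}

\begin{lem}\label{lem:info}
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Let $(V_n)_{n\ge n_0}$ consist of one or two copies of the chain, driven by the same noises $w_n$. Suppose $V_{n_0}$ is a non-degenerate Gaussian, independent of $B$, with covariance at most $CI$. Then
\[
\sum_{n=n_0}^{N-1}\kappa(V_{n+1},w_n)^2\le C+2|\Ent(V_{n_0})| .
\]
\item Let $Y_t=\flow_{0,t}(x_0+\epsilon\xi)$ with $0<\epsilon\le1$. There is a nondecreasing function $\Sigma$ with $\Sigma(T)-\Sigma(0)\le C\log(e/\epsilon)$ such that $\kappa(Y_t,\omega_{s,t})^2\le\Sigma(t)-\Sigma(s)$ for all $s<t$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $\mathcal G$ be the event that $|w_n|\le\tau^{-1/4}$ for all $n$. By Markov's inequality, $\mathbb P(\mathcal G^c)\le N\tau^2\E|w_0|^8\le C\tau\le\frac12$. Under $\mathbb Q=\mathbb P(\cdot\mid\mathcal G)$, the $w_n$ are still independent, symmetric and independent of $V_{n_0}$.

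On $\mathcal G$, \eqref{eq:jac} gives $\sup_x|D\Phi_n(x,w_n)-I|\le\frac12$, so $\Phi_n(\cdot,w_n)$ is a diffeomorphism. Moreover,
\[
\Big|\log\det D\Phi_n(x,w_n)-\sqrt\tau\sum_k\operatorname{div}g^k(x,t_n)\,w_n^k\Big|\le C\tau(1+|w_n|^2).
\]
By symmetry, the log-determinant has $\mathbb Q$-mean $O(\tau)$. Under $\mathbb P$, the increments of the chain are $O(\sqrt\tau)$ with conditional mean $O(\tau)$, so the covariance of $V_n$ is bounded by $C$. The same holds under $\mathbb Q\le2\mathbb P$. Summing~\eqref{eq:entropy} under $\mathbb Q$ gives $\sum_n\kappa_{\mathbb Q}(V_{n+1},w_n)^2\le C-\Ent(V_{n_0})$.

Passing from $\mathbb Q$ to $\mathbb P$ changes the joint and product laws by $O(\tau)$ in total variation, hence by $O(\sqrt\tau)$ in Hellinger distance. So $\kappa^2\le2\kappa_{\mathbb Q}^2+C\tau$, which proves (a).

(b) By It\^o's formula, with coefficients evaluated along the flow,
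\[
\log\det D\flow_{s,t}=\int_s^t\Big(\operatorname{div}\tilde f-\frac12\sum_k\tr[(Dg^k)^2]\Big)\rmd r+\sum_k\int_s^t\operatorname{div}g^k\,\rmd B^k_r .
\]
Its mean is at least $-C_0(t-s)$, where $C_0$ depends only on $d$ and the $C^{1,1}$ norms. By~\eqref{eq:entropy}, the function $\Sigma(t)=\Ent(Y_t)+C_0t$ satisfies the bound on $\kappa$, and is thus nondecreasing. Finally, $\Ent(Y_T)\le C$ and $\Ent(Y_0)\ge d\log\epsilon$.
\end{proof}

\subsection{Euler-Maruyama convergence}

\begin{proof}[Proof of Theorem~\ref{thm:weak}(a)]
Let $\phi_n(x)=\E\varphi(\flow_{t_n,t_m}(x))$. The It\^o coefficients $f,g$ have first and second derivatives bounded by $C$. Gronwall's inequality for the first and second variations of the flow therefore gives $|\nabla\phi_n|+|\nabla^2\phi_n|\le C$.

Moving the initial point to $x_0+\tau\xi$ changes both expectations by $O(\tau)$. Let $Z_n$ be the EM chain from this point. The weak error is then
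\[
\sum_{n<m}\E\big[\phi_{n+1}(\flow_n(Z_n))-\phi_{n+1}(Z_{n+1})\big].
\]
By~\eqref{eq:crude} and~\eqref{eq:taylor},
\[
\flow_n(Z_n)-Z_{n+1}=\frac\tau2\sum_{j,k}c_{jk}(Z_n,t_n)(w_n^jw_n^k-1_{j=k})+\calA_n(Z_n)+\rho,
\]
where $\rho=O(\tau^{3/2})$ and $\E[\rho\mid Z_n]=O(\tau^2)$.

Linearize $\phi_{n+1}$ at $Z_{n+1}$, at cost $O(\tau^2)$. The area term has mean zero given $(Z_n,w_n)$. The term with $\rho$ has mean $O(\tau^2)$, because $\nabla\phi_{n+1}(Z_{n+1})-\nabla\phi_{n+1}(Z_n)=O(\sqrt\tau)$. After Gaussian integration by parts in $w_n^j$, the $n$-th summand is
\[
\frac{\tau^{3/2}}2\sum_{j,k}\E\Big[\nabla^2\phi_{n+1}(Z_{n+1})\big[c_{jk}(Z_n,t_n),g^j(Z_n,t_n)\big]w_n^k\Big]+O(\tau^2).
\]
Replace $Z_n$ by $Z_{n+1}$, again at cost $O(\tau^2)$. By~\eqref{eq:decouple}, the summand is at most $C\tau^{3/2}\kappa(Z_{n+1},w_n)+C\tau^2$ in absolute value. Lemma~\ref{lem:info}(a) gives $\sum_n\kappa(Z_{n+1},w_n)^2\le C\log(e/\tau)$, and Cauchy-Schwarz finishes the proof.
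\end{proof}

\subsection{Stochastic Heun convergence}

From now on $\Phi_n$ is the Heun step. Fix $\alpha=9/10$, and let $\|\cdot\|_{C^\alpha}$ be the supremum norm plus the $\alpha$-H\"older seminorm. Define the value functions
\[
v_m=\varphi,\qquad v_n(x)=\E v_{n+1}(\Phi_n(x,w_n)).
\]
Then $|v_n|\le1$, and $|\nabla v_n|\le C$ by~\eqref{eq:stab}. Also
\begin{equation}\label{eq:adjoint}
\nabla v_n(x)=\E\big[D\Phi_n(x,w_n)^\T\nabla v_{n+1}(\Phi_n(x,w_n))\big].
\end{equation}
We first remove the leading mean error of a step.

\begin{lem}[Change of variables]\label{lem:corrector}
There are $C^1$ maps $\psi_n:\R^d\to\R^d$ with $|\psi_n|+|D\psi_n|\le C$ such that $K_n=\mathrm{id}+\tau\psi_n$ satisfies
\[
K_{n+1}(\flow_n(x))=\Phi_n\big(K_n(x+\calA_n(x)),w_n\big)+\rho_n(x),\qquad \rho_n(x)=O(\tau^{3/2}),\quad \E\rho_n(x)=O(\tau^2).
\]
\end{lem}

\begin{proof}
Write $G=g(x,t_n)$ and $\gamma_s=\mathsf N(0,sI_d)$. By~\eqref{eq:crude} and the Lipschitz continuity of $b$,
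\[
\E\flow_n(x)=x+\tau f(x,t_n)+\tau\int_0^1\!\!\int b(x+\sqrt\tau Gz,t_n)\,\gamma_s(\rmd z)\,\rmd s+O(\tau^2).
\]
For the scheme, Gaussian integration by parts gives
\[
\E\Phi_n(x,w_n)=x+\tau f(x,t_n)+\frac\tau2\sum_k\E\big[Dg^k(\bar x,t_{n+1})\,g^k(x,t_n)\big]+O(\tau^2).
\]
The difference $g^k(\bar x,t_{n+1})-g^k(x,t_n)$ is $O(\sqrt\tau)$ with mean $O(\tau)$, and $Dg^k(\bar x,t_{n+1})=Dg^k(x,t_n)+O(\sqrt\tau)$. So the sum over $k$ equals $2\E b(\bar x,t_{n+1})+O(\tau)$. With $\mu=\int_0^1\gamma_s\rmd s-\gamma_1$, we conclude that
\begin{equation}\label{eq:mean}
\E[\flow_n(x)-\Phi_n(x,w_n)]=\tau\int b(x+\sqrt\tau Gz,t_n)\,\mu(\rmd z)+O(\tau^2).
\end{equation}

Next we find a finite signed measure $\nu$ with finite first absolute moment such that $\mu=\nu-\nu*\gamma_1$. At frequency $y$, put $\lambda=|y|^2/2$ and define
\[
\hat\nu(y)=\frac1\lambda-\frac1{e^\lambda-1}=\int_0^1e^{-s\lambda}\rmd s+e^{-\lambda}\Big(\frac1\lambda-\frac1{1-e^{-\lambda}}\Big).
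\]
The first term on the right is the Fourier transform of $\int_0^1\gamma_s\rmd s$. The second is a real, even Schwartz function of $y$, since its singularity at $\lambda=0$ is removable. So $\nu$ has the stated integrability, and $(1-e^{-\lambda})\hat\nu=\hat\mu$.

Set $\psi_n(x)=\int b(x+\sqrt\tau g(x,t_n)z,t_n)\,\nu(\rmd z)$, which satisfies the required bounds. We have $\flow_n(x)=x+\sqrt\tau Gw_n+O(\tau)$ and $g(\flow_n(x),t_{n+1})=G+O(\sqrt\tau)$. Hence
\begin{equation}\label{eq:cobound}
\psi_n(x)-\E\psi_{n+1}(\flow_n(x))=\int b(x+\sqrt\tau Gz,t_n)\,(\nu-\nu*\gamma_1)(\rmd z)+O(\tau).
\end{equation}
Since $K_n(x+\calA_n(x))=x+\calA_n(x)+\tau\psi_n(x)+O(\tau^2)$, Taylor's formula gives, with all maps evaluated at $x$,
\[
\rho_n=(\flow_n-\Phi_n-\calA_n)+\tau(\psi_{n+1}\circ\flow_n-\psi_n)-(D\Phi_n-I)(\calA_n+\tau\psi_n)+O(\tau^2).
\]
Each term is $O(\tau^{3/2})$, the first by~\eqref{eq:heunexp}. The means of the first two terms cancel up to $O(\tau^2)$, by~\eqref{eq:mean} and~\eqref{eq:cobound}. The third has mean $O(\tau^2)$, by~\eqref{eq:jac} and $\E[A\mid w_n]=0$.
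\end{proof}

We next establish the regularity of the value functions.

\begin{lem}[Value functions]\label{lem:value}
Let $\pi=\nabla v_{n+1}(\Phi_n(x,w_n))$ and $\sigma_n^2(x)=\E|\pi-\E\pi|^2$. Then
\begin{equation}\label{eq:energy}
\sigma_n^2(x)\le2\big(\E|\pi|^2-|\nabla v_n(x)|^2\big)+C\tau .
\end{equation}
Moreover, $\|\nabla v_n\|_{C^\alpha}\le C$ for all $n\le m$.
\end{lem}

\begin{proof}
By~\eqref{eq:jac} and~\eqref{eq:adjoint}, $|\nabla v_n(x)-\E\pi|\le C\sqrt\tau\sigma_n+C\tau$. The gradients are bounded, so
\[
\sigma_n^2=\E|\pi|^2-|\E\pi|^2\le\E|\pi|^2-|\nabla v_n(x)|^2+C\sqrt\tau\sigma_n+C\tau .
\]
Young's inequality gives~\eqref{eq:energy}.

For the second claim, fix $n_0\le m$ and $x,y\in\R^d$ with $0<\epsilon:=|y|\le1$. We will show that
\begin{equation}\label{eq:second}
|v_{n_0}(x+y)+v_{n_0}(x-y)-2v_{n_0}(x)|\le C\epsilon^2\sqrt{\log(e/\epsilon)} .
\end{equation}
This suffices, because a continuous function bounded by $1$ whose second differences are at most $C|y|^{1+\alpha}$ has $\|\nabla v\|_{C^\alpha}\le C'$~\cite[Chapter V, \S4]{stein}.

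\emph{Linearization.} Run two chains $Z_n$ and $Z_n+e_n$ with the same noise, from $Z_{n_0}=x+\epsilon^2\xi$ and $e_{n_0}=\pm y+\epsilon^2\xi'$. By~\eqref{eq:stab}, $e_n=O(\epsilon)$. Put
\[
V_n=(Z_n,Z_n+e_n),\qquad p_n=\nabla v_n(Z_n),\qquad Q_n=e_{n+1}-D\Phi_n(Z_n,w_n)e_n .
\]
By Taylor's formula for $\varphi$ and~\eqref{eq:adjoint},
\begin{align}
\E[v_{n_0}(Z_{n_0}+e_{n_0})-v_{n_0}(Z_{n_0})]&=\E[p_m\cdot e_m]+O(\epsilon^2)\nonumber\\
&=\pm\E[p_{n_0}]\cdot y+\sum_{n=n_0}^{m-1}\E[p_{n+1}\cdot Q_n]+O(\epsilon^2).\label{eq:dual}
\end{align}

Define $\Gamma_n(z,e)=g(z+e,t_n)-g(z,t_n)-Dg(z,t_n)[e]$. The $C^{1,1}$ bound and~\eqref{eq:third} give
\begin{equation}\label{eq:gamma}
|\Gamma_n|\le C|e|^2,\qquad|\partial_e\Gamma_n|\le C|e|,\qquad|\partial_z\Gamma_n|\le C|e|^2/\tau .
\end{equation}
The corresponding Taylor remainder of $a(\cdot,t_i,w_n)$ is $\mathcal R_i(z,e)=\sqrt\tau\,\Gamma_i(z,e)w_n+O(\tau|e|^2)$. Let $\bar Z$ and $\bar Z+\bar e$ be the EM predictors of the two chains at step $n$. The definition of the Heun step gives
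\begin{align}
Q_n&=\tfrac12\big(I+Da(\bar Z,t_{n+1},w_n)\big)\mathcal R_n(Z_n,e_n)+\tfrac12\mathcal R_{n+1}(\bar Z,\bar e)\nonumber\\
&=\tfrac{\sqrt\tau}2\big(\Gamma_n(Z_n,e_n)+\Gamma_{n+1}(\bar Z,\bar e)\big)w_n+O(\tau\epsilon^2).\label{eq:Q}
\end{align}

\emph{The first term of~\eqref{eq:Q}.} Given $V_n$, the vector $\Gamma_n(Z_n,e_n)w_n$ is centered and $p_{n+1}$ has variance $\sigma_n^2(Z_n)$. Therefore
\[
|\E[p_{n+1}\cdot\Gamma_n(Z_n,e_n)w_n]|\le C\epsilon^2\big(\E\sigma_n^2(Z_n)\big)^{1/2}.
\]
Along $Z$, the bound~\eqref{eq:energy} telescopes to $\sum_n\E\sigma_n^2(Z_n)\le C$.

\emph{The second term of~\eqref{eq:Q}.} Let $P(z,w)=z-\frac\tau2\sum_{j,k}c_{jk}(z,t_n)w^jw^k$, which is even in $w$. By~\eqref{eq:heunexp}, $\bar Z=P(Z_{n+1},w_n)+O(\tau^{3/2})$. Also $\bar e=e_{n+1}+O(\sqrt\tau\epsilon)$. Hence~\eqref{eq:gamma} gives
\[
p_{n+1}\cdot\Gamma_{n+1}(\bar Z,\bar e)w_n=F(V_{n+1},w_n)+O(\sqrt\tau\epsilon^2),
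\]
where
\[
F\big((z,z+e),w\big):=\nabla v_{n+1}(z)\cdot\Gamma_{n+1}(P(z,w),e)\,w .
\]
The function $F$ is odd in $w$, and $|F|\le C|e|^2|w|$. By~\eqref{eq:decouple}, $|\E F(V_{n+1},w_n)|\le C\epsilon^2\kappa_n$ with $\kappa_n=\kappa(V_{n+1},w_n)$. Since $\Ent(V_{n_0})=4d\log\epsilon+O(1)$, Lemma~\ref{lem:info}(a) gives $\sum_n\kappa_n^2\le C\log(e/\epsilon)$.

\emph{Summation.} By Cauchy-Schwarz, the sum in~\eqref{eq:dual} is bounded in absolute value by
\[
C\epsilon^2\sum_n\Big(\sqrt\tau\big(\E\sigma_n^2(Z_n)\big)^{1/2}+\sqrt\tau\kappa_n+\tau\Big)\le C\epsilon^2\sqrt{\log(e/\epsilon)} .
\]
Add~\eqref{eq:dual} for the two signs, so that the linear terms cancel. Since $v_{n_0}$ is Lipschitz, removing the perturbations $\epsilon^2\xi$ and $\epsilon^2\xi'$ costs $O(\epsilon^2)$. This proves~\eqref{eq:second}.
\end{proof}

A shift of size $\tau$ can change a $C^\alpha$ function by $\tau^\alpha$. The last lemma shows that, for shifts along brackets, its expectation changes by only $O(\tau)$ on average over time.

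\begin{lem}[Shifts along brackets]\label{lem:shift}
There are numbers $M_0,\dots,M_{N-1}\ge1$ with $\tau\sum_nM_n\le C$ such that the following holds. For every deterministic array $\lambda=(\lambda_{jk})_{j<k}$ and every $F\in C^\alpha$, the field $\zeta=\sum_{j<k}\lambda_{jk}\beta_{jk}(\cdot,t_n)$ satisfies
\[
\big|\E F\big(\Xs_{t_n}+\tau\zeta(\Xs_{t_n})\big)-\E F(\Xs_{t_n})\big|\le M_n\tau(1+|\lambda|)^3\|F\|_{C^\alpha}.
\]
\end{lem}

\begin{proof}
There is nothing to prove if $d=1$. For $\tau^{1/\alpha}\le r\le1$, let $\mathcal F_r$ be the set of $C^2$ functions with $|F|\le r$, $|\nabla F|\le1$ and $|\nabla^2F|\le1/r$. Write $\beta_{jk}F=\beta_{jk}(\cdot,t_n)\cdot\nabla F$ and
\[
q_n(r)=\max_{j<k}\sup_{F\in\mathcal F_r}\big|\E(\beta_{jk}F)(\Xs_{t_n})\big| .
\]

\emph{A single scale.} We claim that
\begin{equation}\label{eq:scale}
\tau\sum_{n<N}q_n(r)\le Cr^{1/5}\sqrt{\log(e/r)} .
\end{equation}
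Let $\delta=r^{5/4}$, so that $\tau+\delta\le2r^{9/10}$. Since $q_n(r)\le C$, the indices with $t_n<\delta$ contribute at most $C(\tau+\delta)$.

For the other indices, let $Y_t=\flow_{0,t}(x_0+r^2\xi)$, $V=Y_{t_n}$ and $\kappa_n=\kappa(V,\omega_{t_n-\delta,t_n})$. The intervals $(t_n-\delta,t_n]$ split into $\lceil\delta/\tau\rceil$ families of disjoint intervals. So Lemma~\ref{lem:info}(b) gives $\tau\sum_n\kappa_n^2\le C(\tau+\delta)\log(e/r)$, and hence
\begin{equation}\label{eq:kappasum}
\tau\sum_n\kappa_n\le Cr^{9/20}\sqrt{\log(e/r)} .
\end{equation}

Apply~\eqref{eq:taylor} on $[t_n-\delta,t_n]$, with normalized increment $w$ and areas $A$. Since the $\beta_{il}$ are Lipschitz,
\[
V=U+\sum_{i<l}\beta_{il}(V,t_n)A_{il}+O(\delta^{3/2}),
\]
where $U$ is a function of $(Y_{t_n-\delta},w)$. For $F\in\mathcal F_r$, Taylor expansion at $V$ gives
\[
F(V)-F(U)=\sum_{i<l}(\beta_{il}F)(V)A_{il}+O(\delta^{3/2}+\delta^2/r).
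\]
Multiply by $A_{jk}$ and take expectations. We have $\E[F(U)A_{jk}]=0$. Two applications of~\eqref{eq:decouple} give
\[
|\E[F(V)A_{jk}]|\le Cr\delta\kappa_n,\qquad
\Big|\sum_{i<l}\E[(\beta_{il}F)(V)A_{il}A_{jk}]-\frac{\delta^2}4\E(\beta_{jk}F)(V)\Big|\le C\delta^2\kappa_n .
\]
Finally, $\beta_{jk}F$ is $(C/r)$-Lipschitz and $V-\Xs_{t_n}=O(r^2)$, so replacing $V$ by $\Xs_{t_n}$ in $\E(\beta_{jk}F)(V)$ costs $O(r)$. Altogether,
\[
q_n(r)\le C\big(r\kappa_n/\delta+\kappa_n+\sqrt\delta+\delta/r+r\big)\le C\big(r^{-1/4}\kappa_n+r^{1/4}\big).
\]
With~\eqref{eq:kappasum}, this proves~\eqref{eq:scale}.

\emph{Finite shifts.} For $F\in\mathcal F_r$ and $s\in[0,1]$, put $F^s=F\circ(\mathrm{id}+s\tau\zeta)$. By~\eqref{eq:third}, $|\zeta|+|D\zeta|+\tau|D^2\zeta|\le C(1+|\lambda|)$. The chain rule then gives
\[
F^s\in C(1+|\lambda|)^2\mathcal F_r,\qquad|\partial_sF^s-\tau\zeta\cdot\nabla F^s|\le C\tau^2(1+|\lambda|)^2 .
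\]
Integrating in $s$,
\begin{equation}\label{eq:finite}
|\E F^1(\Xs_{t_n})-\E F(\Xs_{t_n})|\le C\tau(1+|\lambda|)^3(q_n(r)+\tau).
\end{equation}

\emph{Summing over scales.} Now let $\|F\|_{C^\alpha}\le1$. Put $r_i=2^{-i}$, and let $J$ be the largest index with $r_J\ge\tau^{1/\alpha}$. Let $F_i$ be the mollification of $F$ at scale $r_i$, with $F_{-1}=0$. Then $|F-F_J|\le Cr_J^\alpha\le C\tau$, and $F_i-F_{i-1}\in Cr_i^{\alpha-1}\mathcal F_{r_i}$ for $0\le i\le J$. By~\eqref{eq:finite}, the asserted inequality holds with
\[
M_n=C+C\sum_{i=0}^Jr_i^{-1/10}\big(q_n(r_i)+\tau\big).
\]
Since $\tau\le r_i^{9/10}$, the bound~\eqref{eq:scale} gives $\tau\sum_nM_n\le C+C\sum_{i\ge0}r_i^{1/10}\sqrt{\log(e/r_i)}\le C$.
\end{proof}

We now combine the three lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:weak}(b)]
Let $W_n=K_n(\Xs_{t_n})$ and $\Xi_n=\Phi_n(K_n(\cdot),w_n)$. The Lipschitz constant of $\Xi_n$ is $O(1)$. At step $n$, abbreviate $X=\Xs_{t_n}$ and $X^+=X+\calA_n(X)$. By Lemma~\ref{lem:corrector},
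\[
W_{n+1}=\Xi_n(X^+)+\rho_n(X),\qquad \Phi_n(W_n,w_n)=\Xi_n(X).
\]
Since $|K_n-\mathrm{id}|\le C\tau$ and the $v_n$ are Lipschitz, telescoping gives
\begin{equation}\label{eq:telescope}
\E\varphi(\Xs_{t_m})-\E\varphi(\hat X_m^\bullet)=\E v_m(W_m)-v_0(W_0)+O(\tau)=\sum_{n<m}(E_n^{\mathrm{rem}}+E_n^{\mathrm{area}})+O(\tau),
\end{equation}
where
\[
E_n^{\mathrm{rem}}=\E\big[v_{n+1}(W_{n+1})-v_{n+1}(\Xi_n(X^+))\big],\qquad
E_n^{\mathrm{area}}=\E\big[v_{n+1}(\Xi_n(X^+))-v_{n+1}(\Xi_n(X))\big].
\]
The state $X$ is independent of $\omega_n$. We may therefore apply Lemma~\ref{lem:shift} conditionally on $\omega_n$, with $\lambda=sA/\tau=O(1)$ for $s\in[0,1]$, and with $F$ depending on $\omega_n$.

\emph{The variance bound along $W$.} By Lemma~\ref{lem:value}, the function $\chi_n=|\nabla v_n|^2$ has $\|\chi_n\|_{C^\alpha}\le C$. Lemma~\ref{lem:shift} with $F=\chi_{n+1}\circ\Xi_n$ gives
\[
|\E\chi_{n+1}(W_{n+1})-\E\chi_{n+1}(\Xi_n(X))|\le C\tau^{3\alpha/2}+CM_n\tau\le CM_n\tau .
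\]
Inserting this in~\eqref{eq:energy} at $x=W_n$, we obtain
\begin{equation}\label{eq:energyW}
\sum_{n<m}\E\sigma_n^2(W_n)\le2\sum_{n<m}\E\big[\chi_{n+1}(W_{n+1})-\chi_n(W_n)\big]+C\tau\sum_nM_n\le C .
\end{equation}

\emph{The remainder term.} The gradient of $v_{n+1}$ is $\alpha$-H\"older and $\Xi_n(X^+)-\Xi_n(X)=O(\tau)$. Hence
\[
E_n^{\mathrm{rem}}=\E\big[\nabla v_{n+1}(\Xi_n(X))\cdot\rho_n(X)\big]+O(\tau^{3/2+\alpha}).
\]
Given $X$, the first factor is bounded and has variance $\sigma_n^2(W_n)$. The second is $O(\tau^{3/2})$ and has mean $O(\tau^2)$. So $|E_n^{\mathrm{rem}}|\le C\tau^{3/2}\E\sigma_n(W_n)+C\tau^2$. By~\eqref{eq:energyW} and Cauchy-Schwarz, $\sum_n|E_n^{\mathrm{rem}}|\le C\tau$.

\emph{The area term.} Define
\[
G(x)=D\Phi_n(K_n(x),w_n)^\T\nabla v_{n+1}(\Xi_n(x)),\qquad F(x)=G(x)\cdot\calA_n(x).
\]
By~\eqref{eq:jac} and Lemma~\ref{lem:value}, $\|G\|_{C^\alpha}=O(1)$ and $\|F\|_{C^\alpha}=O(\tau)$. We have $\sup_x|\nabla(v_{n+1}\circ\Xi_n)-G|=O(\tau)$, since $|DK_n-I|\le C\tau$. Also $\calA_n(X+s\calA_n(X))=\calA_n(X)+O(\tau^2)$. Therefore
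\[
E_n^{\mathrm{area}}=\int_0^1\E F\big(X+s\calA_n(X)\big)\,\rmd s+O(\tau^2).
\]
Now $\E F(X)=0$, because $G$ depends on $\omega_n$ only through $w_n$ and $\E[A\mid w_n]=0$. Lemma~\ref{lem:shift} thus gives
\[
|E_n^{\mathrm{area}}|\le M_n\tau\,\E\big[(1+|A|/\tau)^3\|F\|_{C^\alpha}\big]+C\tau^2\le CM_n\tau^2 .
\]
Hence $\sum_n|E_n^{\mathrm{area}}|\le C\tau$, and~\eqref{eq:telescope} completes the proof.
\end{proof}

\end{document}
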